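# CONSTRUCTION OF COVARIANCE MATRICES WITH A SPECIFIED SINGULARITY AT THE DISCREPANCY FUNCTION MINIMIZER IN FACTOR ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the local forms of the maximum likelihood discrepancy function of the one-factor model at a minimizer with positive unique variances and at least three nonzero loadings. For every positive definite covariance matrix, such a minimizer has finite multiplicity. Conversely, up to a change of coordinates and added squares, every analytic local minimum of finite multiplicity occurs for a suitable large number of variables. It occurs at a unique global minimizer with equal loadings and any specified positive discrepancy value. It follows that, as the number of variables grows, every positive discrepancy value is compatible with arbitrarily slow polynomial convergence of the estimator. The construction also gives, for every number of factors, models in which the convex set of covariance matrices with a specified minimizer has no semidefinite representation of any size.

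**Key words.** Model misspecification, factor analysis, maximum likelihood, discrepancy function, singularity theory, rate of convergence, semidefinite representation.

**AMS subject classifications.** 62H25, 58K40, 90C22

## 1. Introduction

Covariance structure models describe real populations only approximately, and the effect of this on inference is usually assessed by simulation. A simulation requires a population matrix whose best fitting parameter value and degree of misfit are known. Cudeck and Browne [6] obtained such matrices from the first order optimality conditions. Chun and Shapiro [5] showed that the matrices with a specified global minimizer form a convex set, and used the second order conditions to search for large discrepancies by semidefinite programming.

Two questions remain after [5]. First, its semidefinite constraints are only necessary for global optimality, and one may ask whether a larger semidefinite program could be exact. Second, as its concluding section asks, how does the behavior of estimators depend on the degree of misspecification? We approach both questions by determining everything that can happen at a minimizer where the second order conditions are inconclusive.

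We consider the maximum likelihood discrepancy function and the one-factor model,
$$F(S,\Sigma)=\ln|\Sigma|-\ln|S|+\mathrm{Tr}(S\Sigma^{-1})-p,\qquad \Sigma(\theta)=\lambda\lambda^T+\mathrm{Diag}(\psi),\tag{1.1}$$
where $\theta=(\lambda,\psi)\in\Theta=\mathbb R^p\times(0,\infty)^p$. Let $\mathfrak S$ be the set of positive definite matrices of this form with $\psi\ge0$, so that Heywood cases are included. We call $\theta\in\Theta$ *regular* if at least three loadings $\lambda_i$ are nonzero. At a regular point the model is identified up to the sign of $\lambda$, and its Jacobian matrix has full column rank (cf. [2]).

For $\Sigma_0=\Sigma(\theta_0)$, the convex set studied in [5] is
$$\mathfrak M(\theta_0)=\{X:\ \Sigma_0+X\succeq0,\ L_\theta(X)\ge0\ \text{ for all }\theta\in\Theta\}.\tag{1.2}$$
Here $L_\theta(X)=F(\Sigma_0+X,\Sigma(\theta))-F(\Sigma_0+X,\Sigma_0)$, which extends to an affine function of the symmetric matrix $X$.

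Our main result is a classification (Theorems 2.2 and 2.6). For every $S\succ0$, a regular stationary point is isolated even among the complex solutions of the likelihood equations. For minimizers there is no other restriction, if $p$ may be chosen freely. Up to coordinates and added squares, every analytic local minimum with this property occurs at a unique global minimizer, with any specified discrepancy value $\delta>0$. The minimizer can be taken to be
$$\theta_0=(\lambda_0,\psi_0),\qquad \lambda_0=\sqrt{\rho/p}\;\mathbf 1_p,\qquad \psi_0=\mathbf 1_p,\tag{1.3}$$
for some $\rho>0$.

This answers the first question negatively: for suitable $p$, no semidefinite program describes $\mathfrak M(\theta_0)$. As to the second, every rate $n^{-1/6},n^{-1/10},n^{-1/14},\dots$ occurs at every $\delta>0$, with $p$ depending on the rate and on $\delta$.

Earlier results on stationary points concern special or generic matrices. Dagan, Daskalakis and Kandiros [7] describe them under exact fit with positive loadings. Drton, Sturmfels and Sullivant [10] count them for generic $S$ and $p=4$. For $p=2$ they form a curve [14], so some regularity assumption is needed. Fukasaku et al. [12] compute them algebraically and suggest an analysis by singularity theory. The singularities studied in [8], [9] are those of the model or its parametrization, under correct specification. Ours occur at smooth, identified points and are caused by misspecification. Sets of the form (1.2) are studied as logarithmic Voronoi cells in [1]. Our classification is a universality theorem in the spirit of Mnëv [18], and arbitrarily slow rates are known for means on the circle [15]. We know of no earlier result of either kind for misspecified factor analysis.

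We write $|A|$ for the determinant, $A\otimes B$ for the Kronecker product, $\|\cdot\|$ for the Euclidean norm and $\mathbf 1_p$ for the vector of $p$ ones. For a matrix $Y$, $\mathrm{Diag}(Y)$ is its diagonal part. The degree of a multi-index $\alpha$ is $|\alpha|$. Positive constants $c,C$ may change from line to line. We put $g(t)=t-1-\ln t$.

Section 2 contains the classification. Section 3 derives its consequences for estimation and semidefinite programming, and treats several factors. Section 4 discusses limitations and open questions.

## 2. Theoretical Analysis

By a *germ* we mean a real analytic function $P$ near $0\in\mathbb R^d$ with $P(0)=0$ and $\nabla P(0)=0$. A function at a stationary point defines a germ after translation and subtraction of its value. Two germs are *equivalent* if they differ by an analytic change of coordinates. They are *stably equivalent* if they become equivalent after sums of squares of new variables are added.

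The *multiplicity* (Milnor number) $\mu$ of $P$ is the codimension, in the ring of convergent power series, of the ideal generated by the partial derivatives of $P$. It is invariant under stable equivalence, and it is finite iff $0$ is an isolated complex zero of $\nabla P$. We use three standard facts (see [3]).

**(S1)** Suppose that $\phi(u,y)$ is analytic, and that at some point $\nabla_y\phi=0$ and $\nabla_y^2\phi\succ0$. Then the local minimizer $y(u)$ is analytic, and $\phi=\phi(u,y(u))+\|v\|^2$ in suitable local coordinates $(u,v)$.

**(S2)** (Tougeron) If $\mu<\infty$, every germ of the form $P(u)+O(\|u\|^{\mu+2})$ is equivalent to $P$.

**(S3)** If $\mu<\infty$, the above ideal contains all monomials of degree $\mu$. Hence $\|u\|^\mu\le C\|\nabla P(u)\|$ near $0$.

It is convenient to use the determinant criterion of Howe [16],
$$\Phi_S(m)=\sum_{i=1}^p\ln(s_{ii}-m_i^2)-\ln|S-mm^T|,\qquad m\in E_S=\{m:\ m^TS^{-1}m<1\}.\tag{2.1}$$
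Since $m_i^2\le s_{ii}\,m^TS^{-1}m$, the point $\vartheta(m)=\big(m,(s_{ii}-m_i^2)_{i\le p}\big)$ belongs to $\Theta$. We need a precise relation between $\Phi_S$ and $F$. Its proof uses the joint discrepancy of the observed variables and the factor, as in [11].

**PROPOSITION 2.1.** *Let $S\succ0$.*

*(i) The stationary points of $F(S,\Sigma(\cdot))$ on $\Theta$ are the points $\vartheta(m)$ with $\nabla\Phi_S(m)=0$. At corresponding points the two functions have equal values and stably equivalent germs.*

*(ii) If $m_0\in E_S$ and every minimizing sequence of $\Phi_S$ approaches $\{\pm m_0\}$, then $\Sigma(\vartheta(m_0))$ is the unique minimizer of $F(S,\cdot)$ over $\mathfrak S$.*

*(iii) Locally uniformly in $(S,m)$, we have $0\le\Phi_S(m)-F(S,\Sigma(\vartheta(m)))\le C\|\nabla\Phi_S(m)\|^2$.*

*Proof.* For $\theta\in\Theta$, $m\in E_S$ and $\tau>0$, write $\Sigma=\Sigma(\theta)$ and consider the discrepancy in dimension $p+1$,
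$$\mathcal G=F\left(\begin{bmatrix}S&\tau m\\ \tau m^T&\tau^2\end{bmatrix},\begin{bmatrix}\Sigma&\lambda\\ \lambda^T&1\end{bmatrix}\right).$$
Taking Schur complements in the two possible ways gives
$$\mathcal G=F(S,\Sigma)+g(\kappa'/\kappa)+(a'-a)^TS(a'-a)/\kappa,\tag{2.2}$$
$$\mathcal G=\Phi_S(m)+g(\tau^2)+\sum_i\left[g\Big(\frac{s_{ii}-m_i^2}{\psi_i}\Big)+\frac{(\tau\lambda_i-m_i)^2}{\psi_i}\right],\tag{2.3}$$
where $a=\Sigma^{-1}\lambda$, $\kappa=1-\lambda^Ta$, $a'=\tau S^{-1}m$ and $\kappa'=\tau^2(1-m^TS^{-1}m)$.

Since $\tau^2=\kappa'+a'^TSa'$, the map $(m,\tau)\mapsto(a',\kappa')$ is an analytic diffeomorphism onto $\mathbb R^p\times(0,\infty)$. Also, $g$ is the square of an analytic diffeomorphism from $(0,\infty)$ onto $\mathbb R$. Thus (2.2) and (2.3) provide two global analytic coordinate systems, $(\theta,\xi)\in\Theta\times\mathbb R^{p+1}$ and $(m,\xi')\in E_S\times\mathbb R^{2p+1}$, in which
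$$F(S,\Sigma(\theta))+\|\xi\|^2=\mathcal G=\Phi_S(m)+\|\xi'\|^2 .$$
The equation $\xi'=0$ means that $\tau=1$ and $\theta=\vartheta(m)$. This proves (i), and shows that the two infima agree.

For (ii), let $\theta_j\in\Theta$ be a minimizing sequence. In the second system the points $(\theta_j,0)$ approach $(\pm m_0,0)$, so $\theta_j$ approaches $\{\vartheta(\pm m_0)\}$. Every minimizer over $\mathfrak S$ is a limit of such matrices $\Sigma(\theta_j)$.

For (iii), take $\xi'=0$. The difference in question is then $\|\xi\|^2$. The gradient of $\mathcal G$ is $(\nabla_\theta F,2\xi)$ in one system and $(\nabla\Phi_S,0)$ in the other. Hence $\|\xi\|\le C\|\nabla\Phi_S(m)\|$. $\square$

### 2.1. Finiteness of the Multiplicity

The following result requires neither genericity of $S$ nor a good fit.

**THEOREM 2.2.** *For every $S\succ0$, the stationary points of $F(S,\Sigma(\cdot))$ on $\Theta$ give only finitely many matrices $\Sigma(\theta)$. Every regular stationary point has finite multiplicity, and these multiplicities sum to at most $3^p$.*

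*Proof.* After rescaling the variables, assume that $s_{ii}=1$. Put
$$y_i=\frac{m_i}{1-m_i^2},\qquad \gamma=\frac1{1-m^TS^{-1}m}.$$
The equation $\nabla\Phi_S(m)=0$ becomes
$$Sy=\gamma m.\tag{2.4}$$
Consider its solutions in the part of $\mathbb C^p$ where the denominators do not vanish, and let $\mathcal Z$ be an irreducible component. The rational function $\gamma\prod_i(1-m_i^2)$ has zero differential at every point of $\mathcal Z$. Hence it is a nonzero constant on $\mathcal Z$.

We claim that the products $m_im_j$, $i\ne j$, are bounded on $\mathcal Z$. It suffices to bound them along a subsequence of any sequence with $t=\|m\|\to\infty$. We may assume that $|y_i|\to\infty$ for $i$ in a set $H$, possibly empty, and that the other $y_i$ are bounded.

For $i\in H$ we have $m_i^2\to1$. The principal submatrix $S_{HH}$ is nonsingular, so the rows of (2.4) indexed by $H$ give $\|y\|\le C(|\gamma|+1)$. The full system gives $|\gamma|t\le C\|y\|$. Therefore $\gamma\to0$ and $y$ is bounded.

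It follows that $|1-m_i^2|\ge c(1+|m_i|^2)$ for all $i$. The constancy of $\gamma\prod_i(1-m_i^2)$ now gives
$$\frac{|m_j|}{1+|m_j|^2}\le|y_j|\le C|\gamma|t\le\frac{Ct}{\prod_i(1+|m_i|^2)}.$$
Thus $|m_j|\le C/t$ for every coordinate other than a largest one. This proves the claim.

A bounded polynomial on an irreducible complex variety is constant. So the products $m_im_j$, which are the off-diagonal entries of $\Sigma(\vartheta(m))$, are constant on each of the finitely many components. The diagonal entries equal one, and the first assertion follows.

If $m_1m_2m_3\ne0$ at a point of $\mathcal Z$, then $m_1^2=(m_1m_2)(m_1m_3)/(m_2m_3)$ is a nonzero constant on $\mathcal Z$. Hence $\mathcal Z$ is a single point, and regular stationary points have finite multiplicity. Finally, up to nonvanishing factors, the partial derivatives of $\Phi_S$ are the cubic polynomials $m_i(1-m^TS^{-1}m)-(1-m_i^2)(S^{-1}m)_i$. Bézout's inequality for isolated solutions gives the bound $3^p$. $\square$

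### 2.2. A Quartic Polynomial and Its Moment Representation

For the converse we shall use a matrix $S$ with several nearly equal leading eigenvalues. To first order, the choice among the corresponding directions is decided by a quartic polynomial that we can prescribe. We first find a quartic whose small perturbations produce arbitrary small Taylor coefficients up to a given order. This will allow us to cancel the higher order errors exactly. The use of one auxiliary variable for each monomial is a standard device.

Fix $d\ge1$ and $N\ge2$, and put $M=2N+2$. Let $\mathcal J$ be the space of polynomials in $u\in\mathbb R^d$ whose terms have degrees $2,\dots,M$. Introduce variables $z_\alpha$, where $\alpha\in\mathbb Z_+^d$ and $1\le|\alpha|\le N$, and let $\ell$ be their number. Write $z=(u,w)$, where $u$ consists of the variables with $|\alpha|=1$. With the convention $z_\alpha=0$ for $|\alpha|>N$, define
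$$Q_0(z)=\sum_{1\le|\alpha|,|\beta|\le N}(z_{\alpha+\beta}-z_\alpha z_\beta)^2.\tag{2.5}$$

Let $\mathcal Q$ be the space of polynomials $Q=Q^{(2)}+Q^{(3)}+Q^{(4)}$ on $\mathbb R^\ell$, where $Q^{(j)}$ is homogeneous of degree $j$. For $\omega=(\omega_0,\omega')$ on the unit sphere $\Omega\subset\mathbb R^{1+\ell}$, put
$$\tilde Q(\omega)=\omega_0^2Q^{(2)}(\omega')+\omega_0Q^{(3)}(\omega')+Q^{(4)}(\omega').$$
Near the pole $e_0=(1,0)$ we use the chart $\omega=(1,z)/\sqrt{1+\|z\|^2}$, in which $\tilde Q=Q(z)/(1+\|z\|^2)^2$.

Since $Q_0^{(2)}(z)\ge\|w\|^2$, (S1) applies to the minimization of $\tilde Q$ over small $w$, for small $u$ and for $Q$ near $Q_0$. Denote the minimal value by $f_Q(u)$, and its Taylor polynomial of degree $M$ by $\mathcal Tf_Q\in\mathcal J$.

**PROPOSITION 2.3.** *The function $\tilde Q_0$ is positive on $\Omega\setminus\{\pm e_0\}$. The polynomial $\mathcal Tf_{Q_0}$ is a positive definite form of degree $M$. The derivative of $Q\mapsto\mathcal Tf_Q$ at $Q_0$ maps $\mathcal Q$ onto $\mathcal J$. The same statements hold for every positive multiple of $Q_0$.*

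*Proof.* Let $2\le|\alpha|\le N+1$, and write $u^\alpha=u_iu^\beta$. Then
$$z_\alpha-u^\alpha=(z_\alpha-u_iz_\beta)+u_i(z_\beta-u^\beta).$$
By induction, for $u$ in a bounded set,
$$|z_\alpha-u^\alpha|\le C\sqrt{Q_0(z)},\qquad 1\le|\alpha|\le N+1.\tag{2.6}$$
Taking $|\alpha|=N+1$ gives $Q_0(z)\ge c\|u\|^M$, and it follows that $Q_0$ vanishes only at $z=0$. On the equator $\omega_0=0$ we have $\tilde Q_0=\|\omega'\|^4=1$. This proves positivity.

Substituting $z_\alpha=u^\alpha$ for $|\alpha|\le N$ in (2.5) gives $O(\|u\|^M)$. Hence $c\|u\|^M\le f_{Q_0}(u)\le C\|u\|^M$, which is the second assertion. By (2.6), the minimizing point $z(u)$ satisfies $z_\alpha(u)=u^\alpha+O(\|u\|^{N+1})$.

The derivative of $f_Q(u)$ in a direction $\dot Q$ is $\dot Q(z(u))/(1+\|z(u)\|^2)^2$. Since $M\le4N$, every multi-index $\beta$ with $2\le|\beta|\le M$ is a sum of two, three or four multi-indices of degrees between $1$ and $N$. Take for $\dot Q$ the product of the corresponding variables. The derivative is then $u^\beta+O(\|u\|^{|\beta|+1})$, and the Taylor polynomials of these functions span $\mathcal J$. The last assertion follows by scaling. $\square$

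**PROPOSITION 2.4.** *There are an integer $h$ and vectors $b_1,\dots,b_h\in\mathbb R^\ell$, depending analytically on $Q$ near $0\in\mathcal Q$, such that for all $z$ the averages $h^{-1}\sum_j(b_j^Tz)^i$, $i=1,2,3,4$, equal respectively*
$$0,\qquad\|z\|^2,\qquad-\tfrac12Q^{(3)}(z),\qquad5\|z\|^4+2\|z\|^2Q^{(2)}(z)-2Q^{(4)}(z).\tag{2.7}$$

*Proof.* Let $b$ be a standard normal vector multiplied by an independent scale whose square is $1\pm\sqrt{2/3}$ with equal probabilities. Its moments are given by (2.7) with $Q=0$.

For a polynomial $\chi$ of degree at most four without constant term, let $\mathcal M(\chi)$ be the vector of moments of orders one to four of $b+\nabla\chi(b)$. This is a polynomial map between spaces of equal dimension. Its derivative at $0$ is represented by the bilinear form $\mathbb E[\nabla\chi(b)^T\nabla\chi'(b)]$. This form is positive definite because $b$ has a density.

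Replace the distribution of $b$ by the empirical distribution of $h$ independent copies. By the law of large numbers, the coefficients of the resulting map $\mathcal M_h$ converge almost surely to those of $\mathcal M$. By the inverse function theorem, for some sample $\mathcal M_h$ therefore has an analytic inverse on a neighborhood of $\mathcal M(0)$. Apply this inverse to the moments (2.7), and take the displaced sample points as $b_1,\dots,b_h$. $\square$

### 2.3. Construction of the Covariance Matrix

We keep $d,N,M,\ell,h$ as above, and let $\theta_0$ be given by (1.3).

**PROPOSITION 2.5.** *Let $\rho_0>0$. There are a neighborhood $\mathcal U$ of $(0,\rho_0)$ in $\mathcal J\times\mathbb R$ and a number $R>0$ with the following property. For every sufficiently large multiple $p$ of $h$, there are symmetric matrices $X(\pi,\rho)$ with zero diagonal, analytic on $\mathcal U$, such that $S=\Sigma_0+X(\pi,\rho)$ satisfies (a)–(c).*

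*(a) $S\succ0$, and $1+\rho$ is its simple largest eigenvalue. As $p\to\infty$, $F(S,\Sigma_0)\to\ell\,g(1+\rho)$ uniformly on $\mathcal U$.*

*(b) In suitable local coordinates $(u,v)\in\mathbb R^d\times\mathbb R^{p-d}$ centered at $\lambda_0$,*
$$\Phi_S=F(S,\Sigma_0)+\frac{\rho^2}{p}f(u)+\|v\|^2,\qquad c\|u\|^M\le f(u)-\pi(u)\le C\|u\|^M.\tag{2.8}$$
*Both $f(u)$ and the point with coordinates $(u,0)$ are analytic in $(u,\pi,\rho)$.*

*(c) If $\pi(u)\ge0$ for $\|u\|\le R$, then $\Sigma_0$ is the unique minimizer of $F(S,\cdot)$ over $\mathfrak S$.*

*Proof.* Choose a positive multiple $Q_*$ of $Q_0$ within the neighborhood given by Proposition 2.4. In the first four steps, $(Q,\rho)$ ranges over a small compact neighborhood of $(Q_*,\rho_0)$, and all estimates are uniform on it.

*Step 1: the matrix.* Write $p=hr$, $\varepsilon=1/p$ and $Q^{(2)}(z)=z^THz$ with $H$ symmetric. Let $B$ be the $h\times\ell$ matrix with rows $b_j^T$, and let $J=r^{-1}\mathbf 1_r\mathbf 1_r^T$. Define
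$$\begin{aligned}\Gamma&=\rho I-\varepsilon\rho(1+\rho)(2I+H),\qquad Y=h^{-1}B\Gamma B^T,\\ X&=Y\otimes J-\frac1{r-1}\,\mathrm{Diag}(Y)\otimes(I-J).\end{aligned}\tag{2.9}$$
By (2.7), $B^T\mathbf 1_h=0$ and $B^TB=hI$. The diagonal of $X$ is zero and $X\mathbf 1_p=0$. In particular, $s_{ii}=1+\varepsilon\rho$.

The map
$$e(\omega)=p^{-1/2}(\omega_0\mathbf 1_h+B\omega')\otimes\mathbf 1_r$$
is a linear isometry of $\mathbb R^{1+\ell}$ onto a subspace $V\subset\mathbb R^p$. On $V$ the matrix $S$ acts as $(1+\rho)\oplus(I+\Gamma)$. Call vectors of the form $x\otimes\mathbf 1_r$ *replicated*. On replicated vectors orthogonal to $V$, the matrix $S$ is the identity. Its remaining eigenvalues are $1-Y_{jj}/(r-1)$, each repeated $r-1$ times.

Since $2I+H\succ0$ near $Q_*$, this proves the spectral assertions in (a). Moreover $\mathrm{Tr}(X\Sigma_0^{-1})=0$ and $\mathrm{Tr}\,Y=\mathrm{Tr}\,\Gamma$, so
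$$F(S,\Sigma_0)=\ln(1+\rho)-\ln|S|=\mathrm{Tr}\,\Gamma-\ln|I+\Gamma|+O(\varepsilon)=\ell\,g(1+\rho)+O(\varepsilon).$$
This completes (a).

Put $q=m^TS^{-1}m$ and
$$\varphi(m)=\Phi_S(m)-F(S,\Sigma_0)=\sum_i\ln(1+\varepsilon\rho-m_i^2)-\ln(1-q)-\ln(1+\rho).\tag{2.10}$$
From $S\lambda_0=(1+\rho)\lambda_0$ we obtain $\varphi(\lambda_0)=0$ and $\nabla\varphi(\lambda_0)=0$.

*Step 2: exclusion of distant competitors.* Write $m=\sigma e(\omega)+\eta$, where $\sigma\ge0$, $\omega\in\Omega$ and $\eta\perp V$. We claim that for each $\nu>0$ and all large $p$, we have $\varphi>\varepsilon$ outside the tube
$$T_\nu=\{m:\ |\sigma-\sqrt\rho|\le\nu,\ \|\eta\|\le\nu\}.$$

Consider a sequence with $p\to\infty$ and $\varphi(m)\le\varepsilon$. Put $t_i=m_i^2/s_{ii}$, so that $t_i\le q<1$ and
$$\varphi(m)=g(1+\rho)+\sum_i\ln(1-t_i)-\ln(1-q)+o(1).\tag{2.11}$$
Passing to a subsequence, assume that $\rho$ converges, and denote its limit again by $\rho$. Assume also that $\sigma^2\to s_1$, $\|\eta\|^2\to s_2$ and $\max_it_i\to\bar t$. Then
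$$\sum_it_i\to s_1+s_2,\qquad q\to\frac{s_1}{1+\rho}+s_2\le1.$$
The entries of $e(\omega)$ are $O(\sqrt\varepsilon)$. Hence $\max_i|t_i-\eta_i^2|\to0$, and $\bar t\le s_2$.

Suppose that $\bar t=1$. Then $s_1=0$ and $s_2=1$, so the $t_i$ other than the largest sum to $o(1)$. Since the largest is at most $q$, (2.11) gives $\liminf\varphi\ge g(1+\rho)>0$, a contradiction.

Thus $\bar t<1$, and the sum in (2.11) is bounded. This forces $\lim q<1$, and in particular $s_2<1$. The function $x\mapsto g(1-x)=-x-\ln(1-x)$ is convex, vanishes at zero, and has derivative $O(x)$ on compact subsets of $[0,1)$. Therefore
$$\sum_ig(1-t_i)=\sum_ig(1-\eta_i^2)+o(1)\le g(1-s_2)+o(1).$$
It follows that $\sum_i\ln(1-t_i)\ge-s_1+\ln(1-s_2)+o(1)$. With $s_3=s_1/(1-s_2)$, (2.11) yields
$$0\ge\liminf\varphi\ge g(1+\rho-s_3)+s_2s_3 .$$
Both terms on the right are nonnegative. Hence $s_3=\rho$, $s_2=0$ and $s_1=\rho$, which proves the claim.

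*Step 3: convexity across the tube.* On $T_\nu$, the Hessian of the sum in (2.10) is $-2I+O(\nu^2+\varepsilon)$ in operator norm. The Hessian of $-\ln(1-q)$ is
$$\frac{2S^{-1}}{1-q}+\frac{4S^{-1}mm^TS^{-1}}{(1-q)^2}.$$
For fixed $\omega$, the Hessian of $\varphi$ in $(\sigma,\eta)$ is consequently $4\rho\oplus2\rho I+O(\nu+\varepsilon)$, uniformly in $p$. Fix $\nu<\sqrt\rho$ so small that, for large $p$, this Hessian is positive definite on $T_\nu$ and $T_\nu\subset E_S$. A stationary point on a fiber $\{\omega=\text{const}\}$ of $T_\nu$ is then the unique minimizer on that fiber.

The function $\varphi$ is invariant under permutations within each of the $h$ groups of $r$ variables. Its gradient at a replicated vector is therefore replicated. So it suffices to find a stationary point among the replicated vectors of the fiber.

*Step 4: the minimum on a fiber.* Let $m=p^{-1/2}x\otimes\mathbf 1_r$, where $x=\sigma(\omega_0\mathbf 1_h+B\omega')+\zeta$, and $\zeta$ is orthogonal to $\mathbf 1_h$ and to the columns of $B$. Express $\zeta$ in an orthonormal basis depending analytically on $Q$. Then
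$$\begin{aligned}\varphi&=\frac1{\varepsilon h}\sum_{j=1}^h\ln\big(1+\varepsilon(\rho-x_j^2)\big)-\ln(1-q)-\ln(1+\rho),\\ q&=\sigma^2\Big[\frac{\omega_0^2}{1+\rho}+\omega'^T(I+\Gamma)^{-1}\omega'\Big]+\frac{\|\zeta\|^2}h.\end{aligned}\tag{2.12}$$
The number of variables no longer depends on $p$, and (2.12) is analytic in a real parameter $\varepsilon$ near zero.

At $\varepsilon=0$, for each $\omega$, this function has the nondegenerate local minimum $0$ at $\sigma=\sqrt\rho$, $\zeta=0$. Since $\Omega$ is compact, the implicit function theorem gives an analytic stationary point for all $\omega$ and all small $\varepsilon$. Write its value as $\varepsilon\rho^2W(\omega;Q,\rho,\varepsilon)$. The function $W$ is analytic and even in $\omega$. By Step 3,
$$\min\{\varphi(m):\ m\in T_\nu\text{ in the fiber over }\omega\}=\varepsilon\rho^2W(\omega;Q,\rho,\varepsilon),\qquad\varepsilon=1/p.\tag{2.13}$$
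For every small $\varepsilon$, the point $x=\sqrt\rho\,\mathbf 1_h$ is stationary for (2.12), with value zero. Hence $W$ and its gradient in $\omega$ vanish at $e_0$.

Differentiating (2.12) in $\varepsilon$ at $\varepsilon=0$, $\sigma=\sqrt\rho$, $\zeta=0$ gives
$$W(\omega;Q,\rho,0)=-\frac12\Big[\frac1h\sum_j(\omega_0+b_j^T\omega')^4-1\Big]+2\|\omega'\|^2+Q^{(2)}(\omega').$$
By (2.7) and $\|\omega\|=1$, the bracket equals
$$4\|\omega'\|^2+2\|\omega'\|^2Q^{(2)}(\omega')-2\omega_0Q^{(3)}(\omega')-2Q^{(4)}(\omega').$$
Therefore
$$W(\omega;Q,\rho,0)=\tilde Q(\omega).\tag{2.14}$$

*Step 5: choice of $Q$.* Use the chart $z=(u,w)$, and take $(Q,\rho,\varepsilon)$ near $(Q_*,\rho_0,0)$. By (2.14), there is $R_1>0$ such that, for small $u$, the function $W$ has a positive definite Hessian in $w$ on $\|w\|\le R_1$ and an interior minimizer. Its minimal value $f(u;Q,\rho,\varepsilon)$ is analytic, equals $f_Q(u)$ at $\varepsilon=0$, and satisfies $\mathcal Tf\in\mathcal J$.

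Proposition 2.3 and the implicit function theorem give an analytic map $Q(\pi,\rho,\varepsilon)$, with $Q(0,\rho_0,0)=Q_*$, for which
$$\mathcal Tf=\mathcal Tf_{Q_*}+\pi .$$
We use this $Q$ in (2.9) to define $X(\pi,\rho)$. Then $f-\pi$ is a fixed positive definite form of degree $M$, plus a remainder that is uniformly $O(\|u\|^{M+1})$. So the inequalities in (2.8) hold on a fixed ball $\|u\|\le R$. Applying (S1) first to $(\sigma,\eta)$ and then to $w$ proves (b).

Finally, consider the neighborhood $\{\|u\|<R,\ \|w\|<R_1\}$ of $e_0$, together with its antipode. Outside these two sets $\tilde Q_*$ has a positive minimum. Hence $W>0$ there if $\mathcal U$ is small and $p$ is large. If $\pi\ge0$ for $\|u\|\le R$, then inside them $W\ge f(u)\ge c\|u\|^M$, and $W$ vanishes only at $\pm e_0$.

By (2.13), $\varphi$ is nonnegative on the compact set $T_\nu$ and vanishes only at $\pm\lambda_0$. Outside $T_\nu$ it exceeds $\varepsilon$. Proposition 2.1(ii) gives (c). $\square$

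We can now complete the classification.

**THEOREM 2.6.** *Let $P$ be a germ with a local minimum at $0$, and let $\delta>0$. The following statements are equivalent.*

*(i) $P$ has finite multiplicity.*

*(ii) For some $p$ and $S\succ0$, the germ of $F(S,\Sigma(\cdot))$ at a regular stationary point is stably equivalent to $P$.*

*(iii) For some $p\ge3$, $\rho>0$ and $S\succ0$, with $\theta_0$ as in (1.3), the matrix $\Sigma_0$ is the unique minimizer of $F(S,\cdot)$ over $\mathfrak S$, we have $F(S,\Sigma_0)=\delta$, and*
$$\Phi_S=\delta+P(u)+\|v\|^2\tag{2.15}$$
*in local analytic coordinates centered at $\lambda_0$.*

*Proof.* Proposition 2.1 shows that (iii) implies (ii), and Theorem 2.2 that (ii) implies (i).

Assume (i), and take $N=\mu+1$. By (S2) we may replace $P$ by its Taylor polynomial of degree $N$, which is equivalent to $P$ and so also has a local minimum. Choose $\rho_0$ with $\ell\,g(1+\rho_0)=\delta$, and take $\rho_-<\rho_0<\rho_+$ close to $\rho_0$. By Proposition 2.5(a), we can fix $p$ so large that, for all small $\pi$, the discrepancy is below $\delta$ at $\rho_-$ and above $\delta$ at $\rho_+$.

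Put $\pi(u)=(p/\rho^2)P(tu)$. For sufficiently small $t>0$ and all $\rho\in[\rho_-,\rho_+]$, we have $(\pi,\rho)\in\mathcal U$ and $\pi\ge0$ on $\|u\|\le R$. So $\Sigma_0$ is the unique minimizer. By continuity, some $\rho$ in this interval gives the discrepancy $\delta$. Finally, (2.8) gives
$$(\rho^2/p)f(u/t)=P(u)+O(\|u\|^M),$$
and (2.15) follows from (S2). $\square$

One may specify $\rho$ instead of $\delta$, by omitting the last choice of $\rho$. The construction then works for all large multiples $p$ of $h$, and the discrepancy stays bounded. Thus, for a fixed germ and any fixed model reliability $\rho/(1+\rho)$, the population RMSEA $\sqrt{2\delta/(p(p-3))}$ can be made arbitrarily small.

## 3. Consequences for Monte Carlo Studies

We shall use the following consistency property. Suppose that $\theta_0$ is regular and that $\Sigma(\theta_0)$ is the unique minimizer of $F(S,\cdot)$ over $\mathfrak S$. Then minimizing sequences, and also minimizers for matrices tending to $S$, converge to $\theta_0$ after a choice of sign. Indeed, $\mathfrak S$ is closed in the positive definite cone and $F(S,\cdot)$ has compact level sets, locally uniformly in $S$. So the fitted matrices converge. The parameters then converge because $\lambda_i^2=\sigma_{ij}\sigma_{il}/\sigma_{jl}$ for three indices with nonzero loadings.

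### 3.1. Rates of Convergence

Let $S_n$ be the sample covariance matrix of $n$ independent observations from $N(0,S)$. Let $\hat\theta_n$ be a maximum likelihood estimator of the one-factor model, with the sign of $\hat\lambda_n$ chosen so that $\hat\lambda_n^T\lambda_0\ge0$.

**THEOREM 3.1.** *(i) Suppose that $\Sigma(\theta_0)$ is the unique minimizer of $F(S,\cdot)$ over $\mathfrak S$ and that $\theta_0$ is regular, with multiplicity $\mu$. Then $\mu\le3^p$ and $\hat\theta_n-\theta_0=O_P(n^{-1/(2\mu)})$.*

*(ii) For every $\delta>0$ and every integer $j\ge2$, there are $p$ and $S$ satisfying the assumptions of (i), with discrepancy value $\delta$ and $\mu=2j-1$, such that*
$$n^{1/(4j-2)}(\hat\theta_n-\theta_0)\Rightarrow Z^{1/(2j-1)}a .$$
*Here $Z$ is standard normal, the root is real, and $a\ne0$ is a fixed vector.*

*Proof.* By consistency and Proposition 2.1, with probability tending to one we have $\nabla\Phi_{S_n}(\hat\lambda_n)=0$ and $\hat\psi_{n,i}=(S_n)_{ii}-\hat\lambda_{n,i}^2$. Let $D$ be the derivative of $\nabla\Phi_S(\lambda_0)$ with respect to $S$. Then
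$$\nabla\Phi_S(\hat\lambda_n)=-D(S_n-S)+o_P(n^{-1/2}).\tag{3.1}$$
Assertion (i) follows from (S3) and Theorem 2.2.

For (ii), apply Theorem 2.6 to $P(u)=u^{2j}$, $u\in\mathbb R$. For a symmetric matrix $A$ with zero diagonal, differentiation of (2.1) gives $DA=-2\Sigma_0S^{-1}A\lambda_0$. Since $p\ge3$, the vectors $A\mathbf 1_p$ fill $\mathbb R^p$, so $D$ is onto. By (3.1), $\sqrt n\,\nabla\Phi_S(\hat\lambda_n)$ has a nondegenerate centered normal limit.

In the coordinates (2.15), it follows that $\sqrt n\,\hat u_n^{2j-1}$ has a centered normal limit with positive variance, and that $\hat v_n=O_P(n^{-1/2})$. Returning to the original coordinates proves (ii). $\square$

Hence no positive cut-off for $\delta$ alone guarantees any fixed polynomial rate over all $p$. This remains so when the minimizer is unique, interior and identified, and the information matrix of the model is nonsingular.

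### 3.2. Semidefinite Representations

A set is *semidefinite representable* if it has the form $\{X:\ \mathcal A(X,y)\succeq0\text{ for some }y\}$, where $\mathcal A$ is an affine symmetric matrix function. The size of $\mathcal A$ and the number of auxiliary variables $y$ are arbitrary. We use the theorem of Scheiderer [19, Corollary 4.25] that the cone of nonnegative quartic forms in four variables is not semidefinite representable.

**THEOREM 3.2.** *There is an integer $h$ such that, for every $\rho>0$ and all sufficiently large multiples $p$ of $h$, the set $\mathfrak M(\theta_0)$, with $\theta_0$ as in (1.3), is not semidefinite representable.*

*Proof.* Apply Proposition 2.5 with $d=4$ and $N=3$, so that $M=8$. Fix $\rho=\rho_0$ and a large $p$. We show more generally that no semidefinite representable set $\mathcal K\subset\mathfrak M(\theta_0)$ contains all the matrices $X(\pi)=X(\pi,\rho)$ with $\pi$ small and nonnegative. By Proposition 2.5(c), $\mathfrak M(\theta_0)$ itself contains them.

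Let $m_\pi(u)$ be the point with coordinates $(u,0)$ in (2.8). For $\|u\|=1$ and small $t>0$, put $\theta_t(u)=\vartheta(m_0(tu))$. The map $\vartheta$ is the same for all $\pi$, because $X(\pi)$ has zero diagonal.

Fix a nonnegative quartic form $G$, and take $\pi=t^3G$ and $S=\Sigma_0+X(\pi)$. Since $m_\pi(0)=\lambda_0$ for every $\pi$, analyticity gives
$$m_\pi(tu)-m_0(tu)=O(t^4).$$
By (2.8), $\nabla\Phi_S(m_\pi(tu))=O(t^6)$. Thus $\nabla\Phi_S=O(t^4)$ on the segment joining these two points, and the values of $\Phi_S$ at its ends differ by $O(t^8)$. Using Proposition 2.1(iii) and (2.8) once more, we obtain, uniformly for $\|u\|=1$,
$$L_{\theta_t(u)}\big(X(t^3G)\big)=\frac{\rho^2}p\,t^7G(u)+O(t^8).\tag{3.2}$$

Suppose that $\mathcal K$ exists. We factorize the left side of (3.2), following [13]. Restrict $(X,y)$ to the affine hull of the feasible set and remove the common kernel of $\mathcal A$, so that the representation becomes strictly feasible. By semidefinite duality, every affine function that is nonnegative on $\mathcal K$ has the form $\mathrm{Tr}[\mathcal A(X,y)B]+\beta$, with $B\succeq0$ and $\beta\ge0$. The constant $\beta$ can be absorbed by adding one diagonal entry.

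We therefore have positive semidefinite matrices $A_t(G)$ and $B_t(u)$, all of one size, such that
$$\mathrm{Tr}[A_t(G)B_t(u)]\to G(u)\qquad\text{as }t\downarrow0.\tag{3.3}$$
For each $G$ the convergence is uniform on the unit sphere. The matrices $B_t(u)$ do not depend on $G$.

To pass to the limit we normalize the factors (cf. [4]). Let $u_1,u_2,\dots$ be dense in the sphere. For $t=1/i$, put $K=\sum_{j\le i}2^{-j}B_t(u_j)$. Replace $A_t(G)$ by $K^{1/2}A_t(G)K^{1/2}$, and $B_t(u_j)$ by $K^{-1/2}B_t(u_j)K^{-1/2}$, with the inverse taken on the range of $K$. For $j\le i$ this preserves the traces in (3.3). After the replacement,
$$B_t(u_j)\preceq2^jI,\qquad \mathrm{Tr}\,A_t(G)=\sum_{j\le i}2^{-j}\,\mathrm{Tr}[A_t(G)B_t(u_j)]=O(1).$$

Along a diagonal subsequence, $B_t(u_j)\to B_j\succeq0$ for every $j$. For each $G$, a further subsequence gives $A\succeq0$ with $G(u_j)=\mathrm{Tr}(AB_j)$ for all $j$. Conversely, any quartic form with such a representation is nonnegative. Hence the cone of nonnegative quartic forms equals
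$$\{G:\ \text{there is }A\succeq0\text{ with }G(u_j)=\mathrm{Tr}(AB_j)\text{ for all }j\}.$$
These equations define a linear subspace of the finite dimensional space of pairs $(G,A)$. The cone is therefore semidefinite representable, contrary to Scheiderer's theorem. $\square$

The obstruction does not come from the logarithm in $F$. Minimizing over positive multiples of $\Sigma$ shows that $X\in\mathfrak M(\theta_0)$ iff $S=\Sigma_0+X$ satisfies
$$S\succeq0,\qquad \mathrm{Tr}(S\Sigma_0^{-1})=p,\qquad |\Sigma|\,\big[\mathrm{Tr}(S\Sigma^{-1})/p\big]^p\ge|\Sigma_0|\quad\text{for all }\Sigma\in\mathfrak S.$$
So $\mathfrak M(\theta_0)$ is a compact convex semialgebraic set.

### 3.3. Several Factors

Consider the model $\Lambda\Lambda^T+\Psi$, where $\Lambda$ has $k$ columns. Germs are now taken modulo rotations of $\Lambda$, and $\mathfrak M$ is defined as in (1.2).

**COROLLARY 3.3.** *Let $k\ge1$ and $\delta>0$. Every germ of finite multiplicity with a local minimum occurs, up to stable equivalence and for a suitable number of variables, at a unique global minimizer of the $k$-factor model with discrepancy value $\delta$. There are also $k$-factor parameter values whose set $\mathfrak M$ is not semidefinite representable. In both statements one can take $\Psi=I$, with each factor loading on its own group of at least three variables.*

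*Proof.* Let $S$ be as in Proposition 2.5(c). Form $S'=S\oplus T\oplus\dots\oplus T$ with $k-1$ copies of $T=I_3+\beta\mathbf 1_3\mathbf 1_3^T$. Choose $\beta>\rho$ so large that $\Phi_T(0)>F(S,\Sigma_0)$.

For fixed $\Psi\succ0$, let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of $\Psi^{-1/2}S'\Psi^{-1/2}$. The minimum of the discrepancy over $\Lambda$ is
$$\sum_jg(\gamma_j)-\sum_{j\le k}g(\max\{\gamma_j,1\})\tag{3.4}$$
(see [17]). Since $S'$ is block diagonal, (3.4) is the sum of the corresponding minima for its $k$ blocks, under some allocation of the $k$ factors.

A block with no factor contributes at least $\Phi_S(0)$ or $\Phi_T(0)$, and both exceed $F(S,\Sigma_0)$. Along a minimizing sequence, each block therefore eventually receives one factor, and $\Psi\to I$ by consistency. At $\Psi=I$ we have $\gamma_k>\max\{\gamma_{k+1},1\}$, by Proposition 2.5(a). Hence $\Sigma_0\oplus T\oplus\dots\oplus T$ is the unique minimizer.

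This gap also makes the minimum over $\Lambda$ nondegenerate modulo rotations. To see this, write the inverse covariance matrix as $I-UU^T$, with column $j$ of the optimal $U$ along eigenvector $j$. Moving that column along eigenvector $i>k$ has second order coefficient $\gamma_j-\gamma_i>0$, with no cross terms. Within the leading eigenspace, the Hessian in the inverse covariance matrix is positive definite.

By (S1), the germ is stably equivalent to that of (3.4) at $\Psi=I$. The same reasoning applies to each block with one factor. The blocks $T$ are fitted exactly at regular points, so they contribute only squares. The first assertion now follows by taking the matrix $S$ constructed in Theorem 2.6.

For the second, use the matrices from the proof of Theorem 3.2. One value of $\beta$ serves for all small nonnegative $\pi$. Let $\mathcal K$ consist of those $X$ for which $X\oplus0$ belongs to the $k$-factor set $\mathfrak M$. Then $\mathcal K\subset\mathfrak M(\theta_0)$, and $\mathcal K$ contains all these $X(\pi)$. By that proof, $\mathcal K$ is not semidefinite representable. Since it is a linear section of the $k$-factor set, that set is not semidefinite representable either. $\square$

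## 4. Discussion

Under exact fit, the discrepancy function of the one-factor model has a nondegenerate minimum at a regular parameter value. We have shown that misspecification preserves the finiteness of its multiplicity and, when the number of variables is unrestricted, no other local invariant of a minimum under stable equivalence. In particular, the gap between the semidefinite constraints of [5] and global optimality cannot in general be closed by adding finitely many semidefinite constraints and auxiliary variables. A simulation design that controls only the minimizer and the discrepancy value does not determine even the rate of convergence of the estimator.

The matrices constructed here are special. They have several nearly equal leading eigenvalues, small individual loadings and many variables. Some growth of $p$ is unavoidable, since Theorem 2.2 gives $p\ge\log_3\mu$. We have not estimated the smallest $p$ needed for a given germ, or the smallest $p$ for which semidefinite representability fails. For two or more factors we have proved only the existence half of the classification. We do not know whether an identified interior minimizer must then have finite multiplicity for every $S$.
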